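# The price of decoupling parameter variation from noise: Limits of scheduling-dependent Lyapunov functions in data-driven LPV control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling-dependent Lyapunov functions have been proposed to separate parameter variation from noise in data-driven control of *linear parameter-varying* (LPV) systems. We ask how far this can succeed when one function of the current state must decrease, at every step, for all systems consistent with the data. Consider data with $n$ states for which a scheduled linear feedback and an unrestricted function of this kind guarantee a time constant $\tau$. For $n\ge4$, no class of functions of finite Vapnik–Chervonenkis dimension certifies a fixed fraction of the uncertainty for all such data, however the functions depend on past and future scheduling. The worst-case fraction is $O((\log\tau)^{3-n})$. This covers polynomial, rational, piecewise quadratic and neural Lyapunov functions of fixed size. For $n\ge2$ and homogeneous polynomials of any fixed even degree, the worst-case fraction has the exact order $(\log\tau)^{1-n}$. Quadratic forms that depend on a finite window of past and future scheduling values attain this order.

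## I. Introduction

Noisy measurements do not single out one system. The informativity approach [2], [3] therefore designs a controller for all systems consistent with the data, and usually proves stability with a Lyapunov function that they share. For LPV systems, this function must also cope with the variation of the scheduling signal. The design in [4] leaves both tasks to one quadratic form. Verhoek, Eising, Dörfler and Tóth [1] proposed to decouple them by letting the form depend on the scheduling.

The noise-free theory supports this proposal. A scheduling-independent Lyapunov function may have to be arbitrarily complicated [5], [6]. However, quadratic forms that depend on a long enough scheduling window always suffice [7], [8], see also [9]. One may thus hope that scheduling dependence absorbs the parameter variation and leaves a problem of bounded difficulty. Is there a class of functions of fixed size that, with unlimited scheduling dependence, always certifies a fixed fraction of the tolerable uncertainty? For time-invariant systems, Megretski [10] asked a related question about the circle criterion.

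We show that the answer is no, and we quantify the loss. The benchmark is a scheduled linear feedback with an unrestricted shared Lyapunov function and time constant $\tau$. With constants that depend only on the state dimension $n$, our contributions are as follows.

- **C1.** Let $n\ge4$. A class of Vapnik–Chervonenkis (VC) dimension $v$ loses, in the worst case, at least a factor of order $(\ln\tau)^{n-3}/\ln v$ in the radius of the uncertainty, once $\tau$ exceeds a power of $v$.
- **C2.** Let $n\ge2$. For homogeneous polynomials of degree $D$, the worst-case loss is at least of order $(\ln\tau)^{n-1}/\ln D$, once $\tau$ exceeds a power of $D$.
- **C3.** Quadratic forms with a long enough two-sided scheduling window never lose more than a factor of order $(\ln\tau)^{n-1}$.

The reason for C1 and C2 is that *measured* parameter variation can amplify a small uncertainty into *unmeasured* switching. Our amplifier adapts the iterated AND–OR construction from the coin problem for branching programs [11], [12]. The inequality behind C3 is a version, for arbitrary norms, of the Fourier growth bounds for such programs [13], [14]. The plan of paying one logarithm for each reduction in rank also comes from that literature.

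Section II states the problem and Section III builds the amplifier. Sections IV and V prove the lower bounds and the converse theorem. Section VI gives an example on the role of future scheduling values, and Section VII concludes.

*Notation.* The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|_2$. Any other norm shares its symbol with its induced matrix norm. A *contraction* has induced norm at most one. The vectors $e_j$ are coordinate vectors, and a *form* is a homogeneous polynomial.

## II. Preliminaries

### A. System definition

As in [1], consider

$$x_{k+1}=A(p_k)x_k+Bu_k+w_k=\Theta\begin{bmatrix}L_{p_k}x_k\\u_k\end{bmatrix}+w_k,\qquad L_p=\begin{bmatrix}1\\p\end{bmatrix}\otimes I_n. \tag{1}$$

Here $x_k\in\mathbb R^n$, and the measured scheduling $p_k$ varies arbitrarily in a compact convex set $\mathbb P$. The matrix $\Theta$ is unknown. One measured trajectory gives $X_+=\Theta\Phi+W$, where the columns of $\Phi$ are the regressors in (1). We assume that $\Phi$ has full row rank and that $WW^\top\preceq\Omega$ for a known $\Omega$.

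Let $\hat\Theta$ be the least-squares estimate and $\Omega_0=(X_+-\hat\Theta\Phi)(X_+-\hat\Theta\Phi)^\top$. Put $E=(\Omega-\Omega_0)^{1/2}$ and $F=(\Phi\Phi^\top)^{-1/2}$, and define

$$\Sigma_\eta=\{\Theta:(\Theta-\hat\Theta)\Phi\Phi^\top(\Theta-\hat\Theta)^\top\preceq\eta^2E^2\}=\{\hat\Theta+\eta E\Delta F:\|\Delta\|_2\le1\}. \tag{2}$$

The consistent systems form $\Sigma_1$, see [3]. The set $\Sigma_\eta$ corresponds to the noise bound $\Omega_0+\eta^2(\Omega-\Omega_0)$. We call $\eta$ the *level*.

### B. Problem statement

Throughout, $\tau\ge2$ and $\lambda=1-1/\tau$.

**Definition 1.** The data are *$\tau$-informative* if there are a bounded gain $K(p)$ and a norm such that

$$\|A(p)+BK(p)\|\le\lambda\qquad\text{for all }p\in\mathbb P,\ \Theta\in\Sigma_1. \tag{3}$$

Asking for a norm is no restriction. Suppose a shared function $V(x,p)$ lies between positive multiples of $|x|^d$ and contracts by $\lambda^d$ at each step. Then (3) holds for the norm $\|x_0\|=\sup\lambda^{-k}|x_k|$, with the supremum over $k$ and all sequences in $\mathbb P\times\Sigma_1$.

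**Definition 2.** A *template* $\mathcal T$ is a set of functions $\mathbb R^n\to\mathbb R$. It *certifies level $\eta$* if, for every scheduling sequence, there are $V_0,V_1,\ldots\in\mathcal T$, feedback laws $\kappa_k$ and class-$\mathcal K$ functions $\alpha,\beta$ such that

$$\alpha(|x|)\le V_k(x)\le\beta(|x|),\qquad V_{k+1}\big(A(p_k)x+B\kappa_k(x)\big)\le V_k(x) \tag{4}$$

for all $k$, $x$ and $\Theta\in\Sigma_\eta$.

This definition is deliberately generous, since everything may depend on the entire scheduling sequence. With the template of quadratic forms, it includes the biquadratic functions of [1] and the path-dependent functions of [8].

The *complexity* of $\mathcal T$ is the VC dimension of the sets $\{x:V(sx)\le c\}$, where $V\in\mathcal T$, $s>0$ and $c\in\mathbb R$. This is the largest number of points from which these sets cut out every subset. It is finite for polynomials and rational functions of bounded degree, and for maxima and minima of boundedly many of them. It is also finite for networks of fixed architecture with piecewise polynomial or standard sigmoid activations [15].

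We want to know which level a template certifies for *all* $\tau$-informative data with $n$ states.

## III. Parameter variation as a noise amplifier

Split the state as $x=(z,r)$, where $r\in\mathbb R^a$ consists of *registers* and $1\le a<n$. Fix a norm $\|\cdot\|_*$ on $\mathbb R^{n-a}$ and a nonzero vector $h$ in that space.

A *switch* is a pair of contractions $(R,R')$ with $R-R'=hc^\top$ for some vector $c$. *Loading* it means applying

$$(z,r)\mapsto\big(R'z,\ (c^\top z)e_a\big). \tag{5}$$

We regard a single contraction $R$ as the switch $(R,R)$. Loading it empties the registers.

Let $N=\lfloor\tau^{1/(n+2)}\rfloor\ge4$, and let $q\in(0,1)$ solve $q=(1-q)^N$. Evaluating both sides at $1/N$ and $N^{-1/2}$ gives $1/N\le q\le N^{-1/2}$.

**Lemma 1.** *For any finite list of switches there are $\tau$-informative data, with $\mathbb P$ a simplex, that have the following property. Suppose*

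$$3\le\rho\le N^{1/8},\qquad \eta\ge(8/\ln N)^a\ln\rho. \tag{6}$$

*Then, up to a scalar factor $\lambda^2$ per time step, systems in $\Sigma_\eta$ with $B=0$ realize these maps:*

1. *the loading of each switch, at a vertex of $\mathbb P$;*
2. *for every $y\in[q/\rho,q\rho]$, the map*

$$(z,se_a)\mapsto\big(z+(1-y)sh,\ yse_a\big), \tag{7}$$

*along a sequence $\mathsf A$ of at most $2N^a$ vertices that does not depend on $y$.*

*Proof.* *Modes.* Adding $s$ to "register $a+1$" will mean adding $sh$ to $z$. We use the maps (5), the zero map, and the following modes:

- $\mathsf L_\delta$ moves the fraction $q(1+\delta)$ of register $1$ to register $2$.
- For $1\le j<a$, $\mathsf D_j$ moves all of register $j+1$ to register $j$.
- For $1\le j<a$, $\mathsf U_j$ moves all of register $j$ to register $j+2$.

For $|\delta|\le1$, all of them are contractions in the norm

$$\|(z,r)\|=\max_{g\in[0,1]^a}\|z+(g^\top r)h\|_*.$$

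Indeed, moving a fraction of register $j$ to register $j'$ replaces $g_j$ by a convex combination of $g_j$ and $g_{j'}$, where $g_{a+1}=1$. After (5), the norm equals $\max\{\|Rz\|_*,\|R'z\|_*\}\le\|z\|_*$.

*Amplification.* Put $y_0=q(1+\delta)$ and $y_{j+1}=(1-y_j)^N$. Let $\mathsf G_1=\mathsf L_\delta$. Let $\mathsf G_{j+1}$ consist of $\mathsf D_j$, then $N$ copies of $\mathsf G_j$, then $\mathsf U_j$.

By induction, if the registers below $j$ are empty, then $\mathsf G_j$ moves the fraction $y_{j-1}$ of register $j$ to register $j+1$ and leaves the lower ones empty. Let $\mathsf A$ consist of $N$ copies of $\mathsf G_a$. It has length at most $2N^a$ and realizes (7) with $y=y_a$.

Given $y_a\in[q/\rho,q\rho]$, we solve the recursion backwards. Write $\chi_j=\ln(y_j/q)$ and $\Lambda=\ln(1/q)=-N\ln(1-q)$. Then

$$4\ln\rho\le\tfrac12\ln N\le\Lambda\le\min\{\ln N,\ Nq/(1-q)\}.$$

If $|\chi_{j+1}|\le\Lambda/4$, then

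$$\Big|\frac{y_j}q-1\Big|=\frac{1-q}{q}\,\big|\exp(\chi_{j+1}/N)-1\big|\le\frac{2|\chi_{j+1}|}{\Lambda}\le\frac12.$$

Hence $|\chi_j|\le4|\chi_{j+1}|/\Lambda\le1\le\Lambda/4$. Iterating gives $|\delta|\le(4/\Lambda)^a\ln\rho\le\eta$.

*Data.* Assign each mode, multiplied by $\lambda^2$, to its own vertex of a full-dimensional simplex, and take $B=0$. This defines systems $\Theta_\delta$. They differ from $\Theta_0$ only at the vertex of $\mathsf L$, by a term $\delta r_1d$ with a fixed vector $d$.

Run $\Theta_0$ from $x=0$ with $u=0$, and repeat three steps:

1. Let the noise move the state to a multiple of a coordinate vector.
2. Apply a vertex.
3. Apply the zero mode.

Do this once for each vertex and coordinate. Use amplitude $M$, except for amplitude $1$ for the coordinate $r_1$ at the vertex of $\mathsf L$. Finally, excite each input with amplitude $M$ at $x=0$.

The resulting $\Phi$ has full row rank. Noise acts only when the regressor vanishes, so $\hat\Theta=\Theta_0$ and $\Omega_0=WW^\top$. Take $\Omega=\Omega_0+dd^\top$. The matrix $(\Theta_\delta-\hat\Theta)\Phi$ has one column equal to $\delta d$ and is otherwise zero. Thus $\Theta_\delta\in\Sigma_\eta$ for $|\delta|\le\eta$.

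Conversely, by (2), every element of $\Sigma_1$ is within $O(1/M)$ of some $\Theta_\delta$ with $|\delta|\le1$. Since $\lambda^2<\lambda$, condition (3) holds with $K=0$ for large $M$. ∎

Loading a switch and then running $\mathsf A$ has the effect

$$z\mapsto\big((1-y)R+yR'\big)z. \tag{8}$$

Whatever remains in the registers is erased by the next loading. The value $y$ is selected by the uncertainty, and the scheduling does not reveal it. Since (4) holds for all of $\Sigma_\eta$, we may select a new $y$ on every run.

## IV. Limits of scheduling-dependent Lyapunov functions

### A. Templates of finite complexity

Building a system around a prescribed convex body is a known device for scheduling-independent functions [6]. Lemma 1 lets us hide from the scheduling which part of the body a trajectory visits.

**Theorem 1.** *For each $n\ge4$ there is a constant $C_n$ with the following property. Let $\mathcal T$ have complexity at most $v$, where $v\ge2$, and let $\tau\ge v^{C_n}$. Then there are $\tau$-informative data with $n$ states and $O(n+v)$ scheduling variables for which $\mathcal T$ certifies no level*

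$$\eta\ge C_n\frac{\ln v}{(\ln\tau)^{n-3}}.$$

*Proof.* Take $a=n-3$ and $h=(0,0,1)$, and set

$$J=v+2,\quad \epsilon=\frac1{6J^2},\quad g=\frac{\epsilon}{8J^2},\quad \gamma=\frac g{10},\quad \rho=\frac{4J}{\gamma}.$$

Since $\rho=1920J^5$, condition (6) holds if $C_n$ is large enough.

*Step 1: a polygon that the template misses.* In the plane with coordinates $(m,t)$, let $\zeta(t)=(1-\epsilon t^2,t)$. Put $\zeta_j=\zeta(j/(2J))$ for $0\le j\le J$. Embed the plane by $\iota_0(m,t)=(m,0,t)$.

The $v+1$ points $(\iota_0\zeta_j,0)\in\mathbb R^n$ with $0<j<J$ are not shattered. So there is $\mathcal S\subseteq\{1,\dots,J-1\}$ such that

$$\{0<j<J:V(s\,\iota_0\zeta_j,0)\le c\}\ne\mathcal S\qquad\text{for all }V\in\mathcal T,\ s>0,\ c\in\mathbb R. \tag{9}$$

Let $b_0,\dots,b_l$ be the points $\zeta_j$ with $j\in\mathcal S\cup\{0,J\}$, in order. If $b_{i-1}=\zeta(t')$ and $b_i=\zeta(t'')$, define

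$$\xi_i(m,t)=\frac{m+\epsilon(t'+t'')t}{1+\epsilon t't''},\qquad\text{so that}\qquad \xi_i\zeta(t)=1+\frac{\epsilon(t-t')(t''-t)}{1+\epsilon t't''}.$$

Put $\xi_0(m,t)=m$, and define the planar norm $\|(m,t)\|_\circ=\max\{|t|,\max_i|\xi_i(m,t)|\}$. The formula for $\xi_i\zeta(t)$ gives three facts:

- The polygonal arc through $b_0,\dots,b_l$ lies on the unit sphere.
- For $1\le i\le l$, the projection $P_i=b_i\xi_i$ is a contraction, and $P_ib_{i-1}=b_i$.
- If $0<j<J$ and $j\notin\mathcal S$, then $\xi_i\zeta_j\ge1+g$ for some $i\ge1$, while $\|\zeta_j\|_\circ\le2$.

*Step 2: turning the projections into switches.* The $P_i$ project along different directions, whereas Lemma 1 offers only $h$. We align them using the third coordinate.

For $0\le i\le l$, let $o_i=(\cos(i/J),\sin(i/J))$ and $\iota_i(m,t)=(\xi_i(m,t)o_i,\ t)$. For $(\mu,t)\in\mathbb R^2\times\mathbb R$, let $\pi_i(\mu,t)$ be the planar point with second coordinate $t$ at which $\xi_i$ equals $o_i^\top\mu$. Then $\pi_i\iota_i=I$. Define the norm

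$$\|z\|_*=\max_i\|\pi_iz\|_\circ.$$

Each $\pi_i$ is a contraction. To see that each $\iota_i$ is one, note that

$$|\xi_k(m,t)|\le(1+\epsilon)|\xi_j(m,t)|+\epsilon|t|\qquad\text{for all }j,k.$$

For $i\ne j$ we have $0<o_i^\top o_j\le1-2\epsilon$. Therefore $\|\pi_j\iota_i\|_\circ\le\max\{1,(1+\epsilon)(1-2\epsilon)+\epsilon\}=1$. The displayed inequality also gives $\|h\|_*=1$, and clearly $|h^\top z|\le\|z\|_*$.

Since $\xi_i(I-P_i)=0$, the range of $\iota_i(I-P_i)$ lies in $\mathbb Rh$. We may thus apply Lemma 1 to the switches

$$(hh^\top,0),\qquad(\iota_i\pi_i,\ \iota_iP_i\pi_i)\quad(1\le i\le l),$$

together with the contractions $\iota_i\pi_{i-1}$, $\iota_0\pi_l$, $(\iota_0b_0)h^\top$ and $h\xi_l\pi_0$.

*Step 3: the scheduling.* To *use* a switch means to repeat (8) exactly $\lceil1/q\rceil$ times. As $y$ ranges over $[q/\rho,q\rho]$, the number $f=(1-y)^{\lceil1/q\rceil}$ takes every value in $[2/\rho,1-2/\rho]$. Using $(hh^\top,0)$ multiplies $h$ by $f$.

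A *sweep* applies $\iota_i\pi_{i-1}$ and then uses the $i$th switch, for $i=1,\dots,l$. It ends with $\iota_0\pi_l$, which empties the registers. On the plane embedded by $\iota_0$, it acts as

$$\big(P_l+f_l(I-P_l)\big)\cdots\big(P_1+f_1(I-P_1)\big).$$

For $f_i\in[0,1]$, all factors are contractions. Moving each such $f_i$ to the nearest point of $[2/\rho,1-2/\rho]$ therefore changes the product by at most $4J/\rho=\gamma$ in norm. We call this *rounding*.

Take the periodic scheduling with the following period:

1. Use $(hh^\top,0)$ and apply $(\iota_0b_0)h^\top$.
2. Sweep. The end of this sweep is the *checkpoint*.
3. Sweep again and apply $h\xi_l\pi_0$.

Its length is $\ell\le10JN^{a+1}$. Hence $\lambda^{2\ell}\ge1-2\ell/\tau\ge1-20J/N^4\ge1-g/4$.

*Step 4: growth of the sublevel sets.* Suppose (4) holds. Choose $c<\alpha(1)$ and $s>0$ with $V_0(sh,0)\le c$. The sets $\{V_k\le c\}$ lie in the unit ball, and trajectories cannot leave them. Assume that $(sh,0)$ lies in the sublevel set at the start of a period. We omit the common factors $\lambda^2$ for now.

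The choices $(f_1,\dots,f_l)=(0,\dots,0,f,1,\dots,1)$ form a continuous path, along which the image of $b_0$ traces the polygonal arc. After rounding, we obtain a continuous curve within $\gamma$ of the arc.

The slopes $t/m$ of consecutive points $\zeta_j$ differ by at least $1/(2J)$. Rounding changes the slopes of the two endpoints by at most $3\gamma$. Thus, for every $j\in\mathcal S$, the curve passes through $\beta_j\zeta_j$ for some $\beta_j\in[1-\gamma,1]$. In the first part of the period, select the factor $f=(1-2\gamma)/\beta_j\in[1/2,1-\gamma]$.

It follows that the sublevel set at the checkpoint contains $(1-2\gamma)s(\iota_0\zeta_j,0)$ for every $j\in\mathcal S$. By (9), it also contains such a point with $j\notin\mathcal S$.

For this $j$, pick $i$ with $\xi_i\zeta_j\ge1+g$. In the second sweep, take $f_k=1$ for $k<i$ and $f_k=0$ for $k\ge i$. This maps $\zeta_j$ to $(\xi_i\zeta_j)b_l$, up to a rounding error of at most $2\gamma$. Hence the sublevel set at the end of the period contains $(s'h,0)$, where

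$$s'\ge\lambda^{2\ell}(1-2\gamma)(1+g-2\gamma)s\ge(1-g/4)(1+g/2)s.$$

The factor on the right exceeds one. Repeating the argument contradicts the boundedness of the sublevel sets. ∎

In the worst case, scheduling dependence thus reduces the required complexity at most polynomially, even if we give up most of the uncertainty.

**Corollary 1.** *Fix $n\ge4$ and $\eta\in(0,1]$. For large $\tau$, a template that certifies level $\eta$ for all $\tau$-informative data with $n$ states has complexity at least $\tau^{\eta/C_n}$. Complexity $\tau^{O(n)}$ suffices to certify level $1$ with no scheduling dependence in the Lyapunov function.*

*Proof.* By Theorem 1, the complexity $v$ satisfies $v^{C_n}>\tau$ or $C_n\ln v>\eta\ln\tau$. This gives the first claim.

For the second, take a $1/(2\tau)$-net of the dual unit sphere of the norm in (3), with at most $(5\tau)^n$ points $\xi$. Then $V(x)=\max_\xi|\xi x|$ lies between $(1-1/(2\tau))\|x\|$ and $\|x\|$, so it decreases. Intersections of $k$ half-spaces have VC dimension $O(nk\log k)$. ∎

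### B. Forms of fixed degree

For forms, two more states can serve as registers.

**Theorem 2.** *For each $n\ge2$ there is a constant $C_n$ with the following property. Let $D\ge2$ be even and $\tau\ge D^{C_n}$. Then there are $\tau$-informative data with $n$ states and $2n-1$ scheduling variables for which the forms of degree $D$ certify no level*

$$\eta\ge C_n\frac{\ln D}{(\ln\tau)^{n-1}}.$$

*Proof.* Apply Lemma 1 with $a=n-1$, $h=1$, and the switches $(1,0)$ and $(1,1)$. For large $C_n$, condition (6) holds with $\rho=10D$.

One period of the scheduling loads $(1,0)$, runs $\mathsf A$ twice, and loads $(1,1)$. Its length is $\ell\le5N^{n-1}$, so $\lambda^{2\ell}\ge1-10/N^3\ge1-q^2/2$.

Suppose (4) holds, and put $\nu_m=V_{m\ell}(1,0)\ge\alpha(1)$. Since $\nu_m$ does not tend to zero, some $m$ satisfies $\nu_{m+1}\ge(1-q^2/2)^D\nu_m$. Let $m\ell+k$ be the time between the two runs of $\mathsf A$ in that period. Define the polynomial

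$$\psi(s)=\lambda^{2kD}\,V_{m\ell+k}(1-s,\ se_a)/\nu_m-1.$$

The first half of the period gives $\psi\le0$ on $\mathcal I=[q/\rho,q\rho]$. The second half gives

$$\psi(s)\ge\big((1-q^2)(1-ys)\big)^D-1\qquad\text{for all }s\in\mathbb R,\ y\in\mathcal I.$$

Taking $y=q/\rho$ shows that $|\psi|\le2Dq^2$ on $\mathcal I$. Now take $y=q\rho$ and $s_0=-q\rho/D^2$. Then $-ys_0=100q^2$, and Bernoulli's inequality gives

$$\psi(s_0)\ge Dq^2(99-100q^2)\ge90Dq^2.$$

When $\mathcal I$ is mapped affinely onto $[-1,1]$, the image of $s_0$ has modulus at most $1+3/D^2$. Chebyshev's extremal inequality and $\operatorname{arcosh}(1+u)\le\sqrt{2u}$ yield

$$|\psi(s_0)|\le2Dq^2\cosh\sqrt6<24Dq^2.$$

This is a contradiction. ∎

## V. A converse theorem for quadratic forms

We now show that the exponent in Theorem 2 is exact. Fix a norm on $\mathbb R^n$.

A *step* $Z=(A;G_\sigma)$ consists of a *center* $A$ and finitely many *generators* $G_\sigma$ of rank at most one. Together, these are its *terms*. Put

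$$\|Z\|=\max_{|\delta_\sigma|\le1}\Big\|A+\sum_\sigma\delta_\sigma G_\sigma\Big\|,\qquad Z^\theta=(A;\theta G_\sigma).$$

The product $Z'Z$ has center $A'A$ and generators $A'G_\sigma$, $G'_{\sigma'}A$ and $G'_{\sigma'}G_\sigma$. Thus each monomial of the expanded product receives its own coefficient.

**Proposition 1.** *For each $n$ there is $T_n$ such that the following holds for $T\ge T_n$ and $\vartheta_T=(30n)^{-1}(800n^3\ln T)^{1-n}$. If $\|Z_k\|\le1$ for all $k$, then $\|Z_{T-1}^{\vartheta_T}\cdots Z_0^{\vartheta_T}\|\le4$.*

The proof is in the Appendix. We also use that every seminorm $\varphi$ on $\mathbb R^n$ satisfies

$$\sum_i\varphi(y_i)\le n\max_{|\delta_i|\le1}\varphi\Big(\sum_i\delta_iy_i\Big). \tag{10}$$

Indeed, an Auerbach basis gives at most $n$ functionals $\xi_j$ with $|\xi_j|\le\varphi\le\sum_j|\xi_j|$.

**Theorem 3.** *For each $n$ there is $c_n>0$ with the following property. Let the data be $\tau$-informative with gain $K$, and let*

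$$\eta\le c_n(\ln\tau)^{1-n}.$$

*Then there are $T\in\mathbb N$, $\varrho<1$ and a bounded matrix function $P\succeq I$ such that*

$$V_k(x)=x^\top P(p_{k-T+1},\dots,p_{k+T-1})x$$

*satisfies $V_{k+1}\big((A(p_k)+BK(p_k))x\big)\le\varrho V_k(x)$ for all scheduling sequences and all $\Theta\in\Sigma_\eta$. Scheduling values before time $0$ may be fixed arbitrarily.*

*Proof.* Let $\hat A_p$ be the closed-loop matrix of $\hat\Theta$. Choose $C_p\in\mathbb R^{n\times n}$ with $|C_px|=\big|F\begin{bmatrix}L_p\\K(p)\end{bmatrix}x\big|$ for all $x$. By (2), the closed-loop matrices at level $\eta$ are $\hat A_p+\eta E\Delta C_p$, with square $\Delta$ and $\|\Delta\|_2\le1$.

*Summing the terms.* A square matrix with entries in $[-1/n,1/n]$ has spectral norm at most one. So (3) shows that the step

$$Z_p=\big(\hat A_p;\ n^{-1}Ee_ie_j^\top C_p\big)$$

has norm at most $\lambda$. Let $T_0=\max\{T_n,\lceil\tau\ln(8n)\rceil\}$, and choose $c_n$ so that $n\eta\le\vartheta_{T_0}$.

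By Proposition 1 and (10), the terms $G$ of any product of $T_0$ steps $Z_p^{n\eta}$ satisfy $\sum_G\|Gx\|\le4n\lambda^{T_0}\|x\|\le\|x\|/2$. For products of length $T=mT_0$, iteration gives

$$\sum_G\|Gx\|\le2^{-m}\|x\|. \tag{11}$$

Fix a window $p_0,\dots,p_{T-1}$, and put $\Psi_{k,j}=\hat A_{p_{k-1}}\cdots\hat A_{p_j}$. Let $H_k=\eta C_{p_k}$ and $E_k=E$ for $0\le k<T$, and let $H_T=E_{-1}=I$. For $-1\le j<k\le T$, define

$$g_{kj}=\|H_k\Psi_{k,j+1}E_j\|_2+\epsilon,\qquad t_k=\sum_{j<k}g_{kj}t_j,\qquad s_j=\sum_{k>j}s_kg_{kj},$$

starting from $t_{-1}=s_T=1$. Both $t_T$ and $s_{-1}$ equal the sum $\Gamma$ of the products of the $g_{kj}$ along all increasing chains from $-1$ to $T$.

For $\epsilon=0$, bound each spectral norm by the sum of the absolute values of the entries. This bounds $\Gamma$ by the sum of the absolute values of all entries of all terms $G$. By (11), we can therefore fix $m$ large, and then $\epsilon>0$ small, so that $\Gamma\le1/2$ for every window.

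*Constructing the forms.* For $0\le k\le T$, define

$$Q_k(x)=\sum_{i=k}^T\frac{s_i\,|H_i\Psi_{i,k}x|^2}{\sum_{j<k}g_{ij}t_j}.$$

Applying $|y+y'|^2/(b+b')\le|y|^2/b+|y'|^2/b'$ to each summand gives

$$Q_{k+1}(\hat A_{p_k}x+Ew)\le Q_k(x)+\frac{s_k}{t_k}\big(|w|^2-|H_kx|^2\big).$$

Systems in $\Sigma_\eta$ have $|w|\le|H_kx|$, so $Q_k$ does not increase along their trajectories. Moreover, $Q_0(x)\le\Gamma|x|^2$ and $Q_T(x)=|x|^2/\Gamma\ge2|x|^2$. We may thus replace $Q_0$ by $|x|^2$.

Let $Q_i^{[k]}$ denote these forms for the window starting at time $k$. Set $V_k=\sum_{i=0}^{T-1}Q_i^{[k-i]}$. Since the $g_{kj}$ are bounded and at least $\epsilon$, we have $|x|^2\le V_k(x)\le\bar c|x|^2$ uniformly. Adding the $T$ one-step inequalities gives $V_{k+1}(x^+)+|x^+|^2\le V_k(x)$. The claim follows with $\varrho=\bar c/(1+\bar c)$. ∎

**Remark 1 (On the scope of Theorems 1–3).**

1. Theorems 2 and 3 give the exact order $(\ln\tau)^{1-n}$ for fixed $n\ge2$ and $D$, as $\tau\to\infty$. Passing from quadratic forms to degree $D$ improves this worst-case guarantee by at most a factor $O(\ln D)$.
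2. The constant $c_n$ does not depend on the conditioning of the data, on $\mathbb P$, or on the numbers of inputs and scheduling variables. The window length $T$ does depend on the data.
3. Theorem 3 uses only the description (2). It therefore covers the general quadratic noise bounds of [1] with full-rank data.
4. The lower bounds do not cover functions that depend on the unknown system or on past states, or that decrease only over several steps.

## VI. Example

The controller in Theorem 3 is causal, but its certificate uses future scheduling values. These cannot be dispensed with.

Take $n=2$ and four modes: the zero map, the identity, the swap of coordinates, and $x\mapsto(\delta x_2,x_2)$. For $|\delta|\le1$, all are contractions in the maximum norm. After multiplying them by $\lambda^2$, the experiment in Lemma 1 produces $\tau$-informative data.

Suppose that $V_k=x^\top P_kx$ satisfies (4), and that $P_k$ depends only on the scheduling up to time $k+d$. With $S_k=P_k^{-1}$, the decrease condition reads $MS_kM^\top\preceq S_{k+1}$ for each admissible transition matrix $M$.

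Apply the uncertain mode at time $k$, and write $s=(S_k)_{22}$. Averaging the conditions for $\delta=\pm\eta$ gives

$$\eta^2(P_{k+1})_{11}+(P_{k+1})_{22}\le\frac1{\lambda^4s}.$$

Since $(S_{k+1})_{ii}\ge1/(P_{k+1})_{ii}$, some diagonal entry of $S_{k+1}$ is at least $\lambda^4(1+\eta^2)s$.

Apply the identity for $d+1$ steps, which determines $P_{k+1}$. Then use the swap or the identity to bring that entry to position $(2,2)$, and repeat. Since $S_k$ is bounded, we must have $\lambda^{4(d+3)}(1+\eta^2)\le1$. For $d\le\tau$, this means

$$\eta=O\big(\sqrt{(d+1)/\tau}\big).$$

For the same data, Theorem 3 certifies the level $c_2/\ln\tau$.

## VII. Conclusions

With four or more states, no shared Lyapunov function of bounded complexity decouples parameter variation from noise up to a constant factor. The obstruction is that measured scheduling can turn a small uncertainty into switching that the scheduling does not reveal. For linear scheduled feedback, the loss is nevertheless only polylogarithmic in the time constant, provided the certificate may look ahead. Its exponent is exactly $n-1$ for forms of any fixed even degree. For the best templates of finite complexity, we have placed the exponent between $n-3$ and $n-1$, and its exact value remains open.

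## Appendix

We prove Proposition 1, using notation local to this appendix. Let $\mathbb B$ be the unit ball, write $G(\delta)=\sum_\sigma\delta_\sigma G_\sigma$, and set

$$\epsilon=T^{-2},\qquad\theta=\frac1{400n^3\ln(1/\epsilon)},\qquad\theta_1=\frac1{30n}.$$

The norm of a step is the maximum of $\sum_G|\xi Gx|$ over unit vectors $x$ and unit functionals $\xi$, with the sum over its terms. Hence the norm of a product cannot decrease when a generator is scaled up, or when part of a center is split off as a new generator.

### A. Runs

**Lemma 2.** *If $\|Z\|,\|Z'\|\le1$, then the step $(A'A;\ n^{-1}G'_{\sigma'}G_\sigma)$ has norm at most one.*

*Proof.* The matrix $A'A+G'(\delta')G(\delta)$ is the average of the two contractions $(A'\pm G'(\delta'))(A\pm G(\delta))$. Thus $|\xi A'Ax|+\varphi(G(\delta)x)\le1$ for unit $x$ and $\xi$, where $\varphi(y)=\sum_{\sigma'}|\xi G'_{\sigma'}y|$. Apply (10). ∎

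Consider steps $Z_0,\dots,Z_{L-1}$ of norm at most one. A term of their product picks the center or a generator at each time. A *run* $(j,\ell)$ is a maximal interval $j,\dots,j+\ell-1$ on which it picks generators.

The *matrices* $Y$ of a run are all products of generators at these times, followed by $A_{j+\ell}$ if $j+\ell<L$. By Lemma 2,

$$\big\|\big(\text{product of the centers at the same times};\ n^{1-\ell}Y\big)\big\|\le1. \tag{12}$$

In any term, a run with $j\ge1$ acts on $\operatorname{im}A_{j-1}$. Call a run *interior* if $j\ge1$ and $j+\ell\le L-2$. For each $\ell$, at most three runs are not interior.

**Lemma 3.** *If $A_0,\dots,A_{L-2}$ have rank at most one, then $\|Z_{L-1}^{\theta_1}\cdots Z_0^{\theta_1}\|\le3$.*

*Proof.* Fix a unit vector $x$. Let $\mathcal V_0=\mathbb Rx$, and for $1\le k<L$ let $\mathcal V_k$ be a line containing $\operatorname{im}A_{k-1}$. Put $d_k=1-\|A_k|_{\mathcal V_k}\|$ for $1\le k\le L-2$, and let $d_0=d_{L-1}=0$ and $d=\sum d_k$.

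By (10) and (12), each run satisfies $\sum_Y\|Y|_{\mathcal V_j}\|\le n^\ell$. For an interior run, all terms in (12) map $\mathcal V_j$ into one line. The sum is then at most

$$n^{\ell-1}\Big(1-\prod_{k=j}^{j+\ell}(1-d_k)\Big)\le n^{\ell-1}(d_j+\dots+d_{j+\ell}).$$

A center $A_k$ that is not attached to a run acts on $\mathcal V_k$, with norm at most $\exp(-d_k)$. A run matrix occupies at most $\ell+1$ times, and each $d_k\le1$. Summing over all terms of the scaled product gives

$$\sum_G\|Gx\|\le\exp\Big(-d+\sum_{\ell\ge1}(n\theta_1)^\ell\exp(\ell+1)\big(3+(\ell+1)d\big)\Big)\le\exp(0.82-0.4d)\le3.\qquad∎$$

### B. A volume estimate

For $x\in\mathbb B$, consider the Macbeath region [16]

$$M(x)=\{y:x\pm y\in(1+\epsilon)\mathbb B\}.$$

It satisfies $\epsilon\mathbb B\subseteq M(x)\subseteq2\mathbb B$. Let $\|\cdot\|_x$ be the norm with this unit ball. Every contraction $A$ maps $M(x)$ into $M(Ax)$.

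**Lemma 4.** *Let $\|Z\|\le1$, let $\mathcal V$ be a subspace, and let $x\in\mathbb B\cap\mathcal V$. Put*

$$\omega(G)=\|Gx\|_{Ax}+\max_{y\in M(x)\cap\mathcal V}\|Gy\|_{Ax}.$$

*Then $\sum_\sigma\omega(G_\sigma)\le2n^2$.*

*Suppose also that $A$ maps $\mathcal V$ bijectively onto a subspace $\mathcal V'$ containing every $G_\sigma\mathcal V$. Then $\sum_\sigma\omega(G_\sigma)\le18n^2v$, where*

$$v=\ln\frac{\operatorname{vol}(\mathbb B\cap\mathcal V')}{\operatorname{vol}A(\mathbb B\cap\mathcal V)}+\ln\frac{\operatorname{vol}(M(Ax)\cap\mathcal V')}{\operatorname{vol}A(M(x)\cap\mathcal V)}\ge0.$$

*Proof.* Clearly $G(\delta)x\in M(Ax)$. For $y\in M(x)$, the point $Ax+G(\delta)y$ is the average of the two points $(A\pm G(\delta))(x\pm y)$. Hence $G(\delta)y\in M(Ax)$. Apply (10) to the vectors $G_\sigma x$, and to $G_\sigma y$ for each $y$ in an Auerbach basis of $M(x)$. This gives the first bound, $n+n^2\le2n^2$.

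For the second bound, we may thus assume $v\le1$. Identify $\mathcal V'$ with $\mathcal V$ through $A$, and let $r=\dim\mathcal V$. On this space, write $G_\sigma=b_\sigma c_\sigma^\top$. Denote the two pairs of bodies in the definition of $v$ by $K\subseteq K'$ and $M\subseteq M'$.

Let $Q\subseteq Q'$ be convex bodies, and let $\phi_\sigma\ge0$. Suppose that $y+\sum\delta_\sigma\phi_\sigma(y)b_\sigma\in Q'$ for all $y\in Q$ and $|\delta_\sigma|\le1$. With outer normal $\nu$ and support functions $h$, we get

$$\sum_\sigma\int_{\partial Q}\phi_\sigma|b_\sigma^\top\nu|\le\int_{\partial Q}\big(h_{Q'}(\nu)-h_Q(\nu)\big)\le r(\operatorname{vol}Q'-\operatorname{vol}Q). \tag{13}$$

The last inequality is the monotonicity of mixed volumes [17].

Apply (13) to $K\subseteq K'$ with $\phi_\sigma(y)=|c_\sigma^\top y|$. The divergence theorem gives

$$\sum_\sigma|c_\sigma^\top b_\sigma|\le r\Big(\frac{\operatorname{vol}K'}{\operatorname{vol}K}-1\Big). \tag{14}$$

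We may also apply (13) to $M\subseteq M'$, with

$$\phi_\sigma(y)=\min_\pm|c_\sigma^\top(x\pm y)|=\big||c_\sigma^\top x|-|c_\sigma^\top y|\big|.$$

Fix a nonzero generator and drop the index. A chord $y+tb$ of $M$ has $t$-length $l\le2/\|b\|_x$. Along it, $\phi$ is $|c^\top b|$-Lipschitz in $t$. If $\phi_0,\phi_1$ are the endpoint values, then $\|b\|_x\int\phi\,dt\le\phi_0+\phi_1+l|c^\top b|$. Integrating over the chords gives

$$\|b\|_x\int_M\phi\le\int_{\partial M}\phi\,|b^\top\nu|+|c^\top b|\operatorname{vol}M. \tag{15}$$

Let $H=\max_M|c^\top y|$, and let $\bar\phi$ be the mean of $\phi$ on $M$. For uniform $y\in M$, the density of $c^\top y$ is at most $r/(2H)$. This holds because $M$ contains the double cone from each section to the two extreme levels $\pm H$. So $|c^\top y|$ has density at most $r/H$, which implies $\bar\phi\ge H/(4r)$. Also $\bar\phi\ge|c^\top x|-H$. Therefore

$$\omega(G)\le\|b\|_x\big(|c^\top x|+H\big)\le9r\|b\|_x\bar\phi.$$

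Summing over $\sigma$ and using (13)–(15) gives $\sum\omega(G_\sigma)\le9r^2(\exp v-1)\le18n^2v$. ∎

### C. Reducing the rank

Fix $r\ge2$. Call a matrix *thin* if it equals $\tilde A+R$ with $\operatorname{rank}\tilde A<r$, $\operatorname{rank}R\le1$ and $\|R\|\le\epsilon$.

If $\Psi$ has rank at most $r$ and is not thin, then it has rank $r$ and

$$\Psi\mathbb B\supseteq\epsilon\mathbb B\cap\operatorname{im}\Psi. \tag{16}$$

Otherwise, separation gives a unit functional $\xi$ on $\operatorname{im}\Psi$ with $\|\xi\Psi\|<\epsilon$. Taking a unit vector $b\in\operatorname{im}\Psi$ with $\xi b=1$ and $R=b\xi\Psi$ would show that $\Psi$ is thin.

**Lemma 5.** *Let $Z_0,\dots,Z_{L-1}$ have norm at most one, and let $A_0,\dots,A_{L-2}$ have rank at most $r$. If $L\ge2$, assume that $\Psi=A_{L-2}\cdots A_0$ is not thin. Then $\|Z_{L-1}^\theta\cdots Z_0^\theta\|\le1+\epsilon$.*

*Proof.* Fix $x_0\in\mathbb B$ and let $x_{k+1}=A_kx_k$. Put $\mathcal V_0=\mathbb R^n$ and $\mathcal V_k=\operatorname{im}A_{k-1}$. For $1\le k\le L-2$, the map $A_k:\mathcal V_k\to\mathcal V_{k+1}$ is bijective. Let $v_k$ be its quantity $v$ from Lemma 4, at $x_k$.

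These quantities add under composition. By (16) and $\epsilon\mathbb B\subseteq M(x)\subseteq2\mathbb B$,

$$\bar v:=\sum_kv_k\le r\ln(1/\epsilon)+r\ln(2/\epsilon^2)\le4n\ln(1/\epsilon).$$

For a run $(j,\ell)$, let $w_{j\ell}=\sum_Y\omega(Y)$, computed for the step (12) at $x_j$ and $\mathcal V_j$. Lemma 4 gives $w_{j\ell}\le2n^{\ell+1}$. For interior runs, it also gives $w_{j\ell}\le18n^{\ell+1}(v_j+\dots+v_{j+\ell})$. Since $n\theta\le1/4$,

$$w:=\sum_{j,\ell}\theta^\ell w_{j\ell}\le\sum_{\ell\ge1}\theta^\ell n^{\ell+1}\big(6+18(\ell+1)\bar v\big)\le\theta n^2(8+56\bar v)\le\ln2.$$

Now follow $x_0$ through a generator $G$ of the scaled product, using the norm $\|\cdot\|_{x_k}$ at time $k$. The first run acts on $x_j$ and produces a vector of norm at most $\theta^\ell\omega(Y)$. Each later run multiplies the norm by at most its own $\theta^\ell\omega(Y)$. Centers do not increase it. Hence

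$$\sum_G\|Gx_0\|_{x_L}\le\prod_{j,\ell}(1+\theta^\ell w_{j\ell})-1\le\exp(w)-1\le1.$$

Therefore $x_L+\sum_G\delta_GGx_0\in x_L+M(x_L)\subseteq(1+\epsilon)\mathbb B$ whenever all $|\delta_G|\le1$. ∎

*Proof of Proposition 1.* Put $\eta_r=\theta_1\theta^{r-1}$, so that $\eta_n=\vartheta_T$. Let $\gamma=1+3\epsilon/\eta_n$. Consider at most $T$ steps of norm at most one whose centers, except possibly the last, have rank at most $r$. We claim that the product of the $Z_k^{\eta_r}$ has norm at most $3\gamma^{(r-1)T}$.

For $r=1$, this is Lemma 3. For $r\ge2$, cut the sequence into blocks. End each block as soon as the product of its centers is thin, or when the sequence ends. By Lemma 5, the product $U$ of the $Z_k^\theta$ over a block has norm at most $1+\epsilon$.

For each block but the last, write the center of $U$ as $\tilde A+R$, as in the definition of thinness. Let $\tilde U$ have center $\tilde A$, the generators of $U$, and the additional generator $R/\eta_{r-1}$. For the last block, put $\tilde U=U$. Then

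$$\|\tilde U\|\le1+2\epsilon+\epsilon/\eta_{r-1}\le\gamma.$$

Within a block, a term with $s\ge1$ generator factors has weight $\eta_r^s\le\eta_{r-1}\theta^s$. By the monotonicity noted at the start of the Appendix, the product of the $Z_k^{\eta_r}$ has norm at most that of the product of the $\tilde U^{\eta_{r-1}}$.

Divide all terms of each $\tilde U$ by $\gamma$ and apply the induction hypothesis. This gives the bound $\gamma^T\cdot3\gamma^{(r-2)T}$ and proves the claim.

Finally, take $r=n$. We have $3\gamma^{nT}\le3\exp\big(3n/(T\vartheta_T)\big)\le4$ for all sufficiently large $T$. ∎
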